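# Lower Bounds for Robust Selection Criteria in High-Dimensional Normal Models under Replacement Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract:** AIC, BIC and the pseudodistance criterion of Toma, Karagrigoriou and Trentou give each candidate a score and select the smallest. We study how robust any such criterion can be when it compares two fully specified normal models of dimension $d$. A small fraction $\varepsilon$ of the $n$ observations may be replaced after inspection of the sample, $n$ is large in terms of $\varepsilon$, and $\kappa=d/n$ is arbitrary. Tests that use both candidates separate them at a distance of order $\varepsilon$. For the family $\mathcal N(\mu,I_d)$, we prove that every criterion needs a distance of order $\sqrt{\varepsilon\kappa}/(1+\kappa)^{1/4}$, and we construct criteria attaining this order when $\kappa\ge\varepsilon\ln(1/\varepsilon)$. The best tuned pseudodistance criterion needs $\varepsilon\sqrt d$. For linear regression with error scale of order one and normal covariates of unknown, well-conditioned covariance, every criterion needs a distance of order $\sqrt{\varepsilon\min(\kappa,1)}$. The pseudodistance criterion attains $\sqrt\varepsilon$, so it can be improved only by a constant factor when $d$ is at least proportional to $n$.

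**Keywords:** model selection; pseudodistance; robustness; minimax lower bound

## 1. Introduction

A model selection criterion assigns to each candidate a number computed from that candidate and the data. AIC and BIC have this form, and so do their robust versions [1,2]. Toma, Karagrigoriou and Trentou [3] constructed a Pseudodistance based Information Criterion (PIC) from the pseudodistances studied in [4–6]. They showed that its influence function is bounded in the normal model and adapted it to linear regression. An extension to non-identically distributed observations is given in [7].

A different approach compares candidates in pairs by robust tests [8–10]. In normal models, such tests tolerate a fraction $\varepsilon$ of outliers once the two candidates are at a distance of order $\varepsilon$, in any dimension. We ask how close to this a criterion can come, if it may be an arbitrary function of one candidate and the whole sample.

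Several related limitations are known. Regression estimators that minimize a scale of the residuals have maximum bias of order at least $\sqrt\varepsilon$ [11,12], and failures of the logarithmic score under misspecification are studied in [13,14]. These results concern particular forms of criteria. They do not exclude, for example, scoring a candidate by its distance to a good robust estimate.

The closest quantitative results concern robust goodness-of-fit testing [15,16]. Canonne et al. [16] show that detecting a shift $\delta$ in a normal mean under replacement contamination takes about $\sqrt d/\delta^2+d\varepsilon^2/\delta^4$ observations. Such a test yields a criterion. The testing lower bound does not apply to criteria, however, since they only have to order the candidates. Indeed, we will see that criteria do strictly better when $d/n$ is small.

In this paper we prove lower bounds valid for all criteria, in the multivariate normal family and in linear regression. To our knowledge, no bound of this generality separating criteria from pairwise tests was known in these models. We also give upper bounds that match up to constants for $d\ge n$, and up to logarithms of $1/\varepsilon$ otherwise. Throughout, the candidates are fully specified, as they are when fitted on separate data, and the outliers may depend on the clean sample.

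Section 2 gives the setting and two benchmarks. Section 3 contains the main results, and Section 4 compares the procedures. The proofs are in Appendix A.

## 2. Selection Criteria and Their Resolution

We consider two models, and write $|\cdot|$ for the Euclidean norm.

* **Normal family.** The observations have law $\mathcal N(\mu,I_d)$. A candidate is $\theta=\mu$, and the distance between candidates is $|\mu-\mu'|$.
* **Linear regression.** The observations are pairs $(X,Y)$ with $Y=\beta^tX+\sigma U$, where $U\sim\mathcal N(0,1)$ is independent of $X\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ is unknown, with $I_d\preceq\Sigma\preceq2I_d$. A candidate is $\theta=(\beta,\sigma)\in\mathbb R^d\times[1/2,1]$, and the distance is $|\beta-\beta'|$.

A *criterion* is any Borel function $\Gamma(\theta;x)\in[-\infty,\infty]$ of a candidate and a sample $x$ of size $n$. It may depend on $n$, $d$ and $\varepsilon$. Let $x^\circ$ be an i.i.d. sample from the true candidate $\theta$, and let $d_H$ count the observations in which two samples differ. Under replacement contamination [17], the error probability against a rival $\theta'$ is

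$$\mathrm{err}_\varepsilon(\theta,\theta')=P_\theta\big(\exists x:\ d_H(x,x^\circ)\le\varepsilon n,\ \Gamma(\theta';x)\le\Gamma(\theta;x)\big).\tag{1}$$

In regression we take the supremum over $\Sigma$. The event in (1) is a projection of a Borel set, so it is measurable after completion.

The *resolution* of $\Gamma$ is the infimum of all $\delta$ such that (1) is at most $1/2$ for every pair at distance at least $\delta$. We denote by $\delta^*$ the infimum of the resolutions of all criteria. A *pairwise rule* chooses one member of an unordered pair, using both members and the sample. Its resolution is defined in the same way.

We write $\kappa=d/n$ and $L=\ln(1/\varepsilon)$, and $c,C$ denote positive absolute constants. Propositions 1 and 2 and both theorems assume the following condition.

**(C)** $0<\varepsilon\le\varepsilon_0$ and $n\ge n_0(\varepsilon)$, where $\varepsilon_0$ is a small absolute constant and $n_0$ does not depend on $d$.

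The next lemma shows that even a very small error probability can be amplified. This use of concentration is familiar from work on data poisoning [18].

**Lemma 1.** *If $\mathrm{err}_{\varepsilon/2}(\theta,\theta')> e^{-\varepsilon^2n/8}$, then $\mathrm{err}_\varepsilon(\theta,\theta')\ge1-e^{-\varepsilon^2n/8}$.*

For fully specified candidates in these models, the correction terms of [3] do not depend on the candidate. The pseudodistance criterion therefore orders candidates by

$$Q_\theta=\frac1{\gamma+1}\ln\int p_\theta^{\gamma+1}d\lambda-\frac1\gamma\ln\Big(\frac1n\sum_{i=1}^np_\theta^\gamma(x_i)\Big),\qquad\gamma>0.\tag{2}$$

In regression, $p_\theta$ is the error density, evaluated at the residuals. The following benchmarks are elementary.

**Proposition 1.** *In both models, the best resolution of a pairwise rule lies between $c\varepsilon$ and $C\varepsilon$.*

**Proposition 2.** *(a) In the normal family, the resolution of (2) is at least $c\varepsilon\sqrt d$ for every $\gamma>0$, and at most $C\varepsilon\sqrt d$ for $\gamma=1/d$.*

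*(b) In regression, for fixed $\gamma>0$ and $\varepsilon\le\varepsilon_0(\gamma)$, it lies between $c\sqrt\varepsilon$ and $C_\gamma\sqrt\varepsilon$.*

## 3. Optimal Resolution of Selection Criteria

### 3.1. A Cycle of Candidates

For a given sample, a criterion cannot strictly prefer $\mu_t$ to $\mu_{t+1}$ at every step of a cycle. We construct a sample and a cycle such that, for each consecutive pair, the sample resembles a contaminated sample from $\mu_t$.

The candidate $\mu_t$ contains a weighted sum of the centered observations. At each step most weights fall by a common amount, and a small fraction jump upward. A common change of weights has no effect, because the centered observations sum to zero. Thus the step involves only the observations whose weights jump, and these serve as the outliers. The next lemma provides such weights with a nearly normal distribution.

**Lemma 2.** *For $0<\eta\le1/10$ there are an integer $M$, a sequence $(a_r)_{r\in\mathbb Z/M\mathbb Z}$ and a set $J$ of at most $\eta M$ indices such that:*

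*(i) $\sum_ra_r=0$, $\sum_ra_r^2\le2M$, and $a_{r+1}=a_r-\eta$ for $r\notin J$;*

*(ii) $\sum_{r\in J}a_r^2=\sum_{r\in J}a_{r+1}^2\le\eta M$;*

*(iii) if $r$ is uniform outside $J$ and $h\sim\mathcal N(0,1)$ is independent of $r$, then the $\chi^2$ divergence of the law of $a_r+h$ from $\mathcal N(0,2)$ is at most $C\eta^2$.*

We conceal the weighted sum by adding normal noise of complementary covariance, a device used for lattice sampling in [19]. This gives the central result.

**Proposition 3.** *Let $0<\eta\le1/10$ and $n,d\ge n_1(\eta)$. For every criterion in the normal family there are $\mu,\mu'$ with*

$$|\mu|,|\mu'|\le\sqrt\kappa,\qquad|\mu-\mu'|^2\ge\frac{\eta\kappa}{5\sqrt{1+\kappa}},\qquad\mathrm{err}_{2\eta}(\mu,\mu')\ge e^{-C\eta^2n}.\tag{3}$$

*This remains true if $\Gamma$ also depends on an independent auxiliary variable, over which (1) is averaged.*

### 3.2. The Case of the Multivariate Normal Family

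**Theorem 1.** *Under (C), in the normal family,*

$$c\Big(\varepsilon+\frac{\sqrt{\varepsilon\kappa}}{(1+\kappa)^{1/4}}\Big)\le\delta^*\le C\Big(\varepsilon\sqrt L+\frac{\sqrt{\varepsilon\kappa}}{(1+\kappa)^{1/4}}\Big).\tag{4}$$

*Every criterion has error probability at least $1-e^{-\varepsilon^2n/8}$ on some pair whose distance is at least the left side. The two sides have the same order when $\kappa\ge\varepsilon L$.*

The criteria attaining the upper bound first repair the sample, following the resilience idea of [20]. Let $Z$ be the $n\times d$ matrix of centered observations, with rows $Z_i$, and let $\Pi=I_n-\mathbf 1\mathbf 1^t/n$. A sample is *regular* if

$$\Big|\sum_{i\in T}Z_i\Big|<6n\big(\sqrt{\varepsilon\kappa}+\varepsilon\sqrt L\big)\ \text{ for all }|T|\le2\varepsilon n,\qquad\text{when }d<n,\tag{5}$$

$$\|ZZ^t-d\,\Pi\|_{\rm op}<9\sqrt{nd},\qquad\text{when }d\ge n.\tag{6}$$

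Enumerate the ways of replacing at most $\varepsilon n$ observations by rational vectors. Let $\tilde x$ be the first regular sample obtained, and let $m$ be its mean. If there is none, put $\Gamma=0$.

For $d<n$ we use $\Gamma(\mu)=|\mu-m|^2$. For $d\ge n$ we define $\Gamma(\mu)$ as the unique solution of

$$\sum_{j=1}^n\arctan\frac{|\tilde x_j-\mu|^2-|\tilde x_j-m|^2-\Gamma(\mu)}{A\sqrt\kappa}=0,\tag{7}$$

where $A$ is a large absolute constant. Thus (7) compares each candidate robustly with a common reference fitted to the data.

### 3.3. The Case of Linear Regression Models

**Theorem 2.** *Under (C), in the regression model of Section 2,*

$$c\Big(\varepsilon+\sqrt{\varepsilon\min(\kappa,1)}\Big)\le\delta^*\le C\min\Big(\sqrt\varepsilon,\ \sqrt{\varepsilon\kappa L}+\varepsilon L\Big).\tag{8}$$

*Every criterion has error probability at least $1-e^{-\varepsilon^2n/8}$ on some pair whose distance is at least the left side.*

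The lower bound covers criteria that downweight leverage points, use a preliminary robust fit, or ignore the candidate's $\sigma$ and estimate it. All of these are functions of one candidate and the sample.

## 4. Applications

Table 1 collects the results.

**Table 1.** Orders of the resolution under (C). In the last column, $\gamma$ is optimized in the normal family and fixed in regression.

| Setting | Pairwise rules | Best criterion | Pseudodistance |
|---|---|---|---|
| Normal, $\varepsilon L\le\kappa\le1$ | $\varepsilon$ | $\sqrt{\varepsilon\kappa}$ | $\varepsilon\sqrt d$ |
| Normal, $\kappa\ge1$ | $\varepsilon$ | $\sqrt\varepsilon\,\kappa^{1/4}$ | $\varepsilon\sqrt d$ |
| Regression, $\varepsilon L\le\kappa\le1$ | $\varepsilon$ | $\sqrt{\varepsilon\kappa}$, up to $\sqrt L$ | $\sqrt\varepsilon$ |
| Regression, $\kappa\ge1$ | $\varepsilon$ | $\sqrt\varepsilon$ | $\sqrt\varepsilon$ |

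In regression, no criterion improves the resolution of (2) by more than a factor $C_\gamma\max(1,\sqrt{n/d})$. In the normal family a large improvement is possible, and Theorem 1 gives its extent. In both models, a criterion needs a sample size of order at least $d/\varepsilon$ to match pairwise rules, although there are only two candidates.

There is also a consequence for estimation. Apply Theorem 1 to $\Gamma(\mu)=|\mu-\hat\mu|^2$, where $\hat\mu$ is any estimator. It gives a mean $\mu$ and a *fixed* unit vector $u$ such that, with high probability, contamination can force

$$\langle u,\hat\mu-\mu\rangle\ge c\sqrt{\varepsilon\kappa}/(1+\kappa)^{1/4}.$$

The median of the projections on $u$ has error $O(\varepsilon)$. Hence, for $\kappa\gg\varepsilon$, no single estimator has optimal robustness for every linear functional.

## 5. Conclusions

Scoring candidates one at a time has an unavoidable cost in robustness, even in normal models. In regression with dimension at least proportional to the sample size, the pseudodistance criterion already attains the smallest possible cost, up to a constant.

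Logarithmic gaps remain in (4) for $\kappa<\varepsilon L$ and in (8) for small $\kappa$. We have not quantified $n_0(\varepsilon)$, and the repair step is not an efficient algorithm. The lower bounds use outliers that depend on the sample, so they do not determine the resolution under i.i.d. mixture contamination.

## Appendix A

We use two standard bounds [21]. A standard normal vector in $\mathbb R^k$ has norm at most $\sqrt k+t$ with probability at least $1-e^{-t^2/2}$. For $k\ge l$, the singular values of a $k\times l$ standard normal matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$. "With high probability" means with probability tending to one as $n\to\infty$, for fixed $\varepsilon$, uniformly in $d$ and the parameters.

**Proof of Lemma 1.** Let $f(x^\circ)$ be the Hamming distance to the event defining $\mathrm{err}_{\varepsilon/2}$. By the bounded differences inequality [22], each of $P(f-Ef\ge t)$ and $P(f-Ef\le-t)$ is at most $e^{-2t^2/n}$. Since $P(f=0)>e^{-\varepsilon^2n/8}$, we get $Ef\le\varepsilon n/4$. Therefore $P(f>\varepsilon n/2)\le e^{-\varepsilon^2n/8}$. ∎

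**Proof of Proposition 1.** Take two candidates at distance $\delta=\varepsilon/10$, with $\sigma=\sigma'=1$ and $\Sigma=I$ in regression. The likelihood ratio of the two samples has second moment at most $e^{2n\delta^2}$. If $\theta$ is chosen with $P_\theta$-probability at most $1/2$, Lemma 1 applies to $(\theta,\theta')$. Otherwise, by Cauchy–Schwarz, $\theta$ is chosen with $P_{\theta'}$-probability at least $e^{-2n\delta^2}/4$, and Lemma 1 applies to $(\theta',\theta)$. The lemma and this argument hold both for pairwise rules and for criteria.

For the upper bound, take a majority vote of the signs of

$$\Big\langle\mu-\mu',X_i-\frac{\mu+\mu'}2\Big\rangle,\qquad\text{respectively}\qquad\langle\beta-\beta',X_i\rangle\Big(Y_i-\Big\langle\frac{\beta+\beta'}2,X_i\Big\rangle\Big).$$

At distance $\delta$, each sign has mean at least $c\min(1,\delta)$ under $\theta$. Contamination changes the average by at most $2\varepsilon$, and Hoeffding's inequality completes the proof. ∎

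**Proof of Proposition 2.** (a) The truth is preferred exactly when $\sum_if(x_i)>0$, where

$$f(x)=e^{-\gamma|x-\mu|^2/2}-e^{-\gamma|x-\mu'|^2/2}.$$

Let $\delta=|\mu-\mu'|$ and $b=\min(1,\sqrt\gamma\,\delta)$. Then $|f|\le b$, and $f\le-b/4$ at the point $\mu'+(\mu'-\mu)/(\delta\sqrt\gamma)$. Since $(1+\gamma)^d\ge\gamma d$,

$$Ef=(1+\gamma)^{-d/2}\big(1-e^{-\gamma\delta^2/(2+2\gamma)}\big)\le b\delta/\sqrt d.$$

If $\delta=\varepsilon\sqrt d/10$, moving $\lfloor\varepsilon n\rfloor$ observations to that point makes the sum negative with high probability. For $\gamma=1/d$ we have $Ef\ge b^2/10$, while contamination changes the average by at most $2\varepsilon b$. So $b>30\varepsilon$ suffices.

(b) Put $\lambda=\gamma/(1+\gamma)$. Criterion (2) is a decreasing function of the sample mean of

$$h_\theta=\sigma^{-\lambda}\exp\big(-\gamma(Y-\beta^tX)^2/(2\sigma^2)\big)\in[0,2].$$

With $\tau^2=\sigma^2+(\beta-\beta')^t\Sigma(\beta-\beta')$,

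$$E_\theta h_{\theta'}=\sigma'^{-\lambda}(1+\gamma\tau^2/\sigma'^2)^{-1/2}\le\tau^{-\lambda}(1+\gamma)^{-1/2},$$

with equality when $\sigma'=\tau$. Thus $E_\theta(h_\theta-h_{\theta'})\ge c_\gamma\min(1,\delta^2)$. Contamination changes the sample mean of this difference by at most $4\varepsilon$, which gives the upper bound.

For $\sigma=\sigma'=1$, $\Sigma=I$ and $\delta^2=\varepsilon/2$, the expected difference is at most $\varepsilon/4$. Remote points on the hyperplane $Y=\beta'^tX$ give $h_\theta-h_{\theta'}\le-1/2$. Using $\lfloor\varepsilon n\rfloor$ of them gives the lower bound. ∎

**Proof of Lemma 2.** Let $\phi$ and $\phi_2$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,2)$. For a signed measure $\rho$, put $\|\rho\|^2=\int(\rho*\phi)^2/\phi_2$. If $\rho$ is the law of $a_r$ in (iii), the divergence there equals $\|\rho-\mathcal N(0,1)\|^2$.

Completing the square shows that a unit mass at $s$ has norm $Ce^{s^2/6}$. It also shows that moving this mass by at most $\eta$ changes it by at most $C\eta e^{s^2/4}$ in norm. Hence rounding $\mathcal N(0,1)$ to the nearest multiple of $\eta$ changes it by at most $C\eta$.

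Truncate the rounded law far out, renormalize, and perturb its weights slightly. We obtain a finitely supported symmetric law $q$, with rational weights $q_l$ at $l\eta$ that are nonincreasing in $|l|$, such that

$$q_0\le\eta,\quad\int|s|\,dq\le1,\quad\int s^2dq\le2,\quad\int e^{s^2/4}dq\le C,\quad\|q-\mathcal N(0,1)\|\le C\eta.$$

Let $M$ be a common denominator of the weights. For each $j\ge0$, take $M(q_j-q_{j+1})$ copies of the run $(j\eta,(j-1)\eta,\dots,-j\eta)$. Concatenate the runs cyclically, and let $J$ be the set of their last positions. The value $l\eta$ occurs $Mq_l$ times and $|J|=Mq_0$, which gives (i). Both sums in (ii) equal

$$M\eta^2\sum_{j\ge0}(q_j-q_{j+1})j^2=M\eta^2\sum_{j\ge1}(2j-1)q_j\le\eta M.$$

Finally, $\rho$ is obtained from $q$ by deleting the atom at zero, moving the negative atoms up by $\eta$, and dividing by $1-q_0$. Each operation changes the measure by at most $C\eta$ in norm. This proves (iii). ∎

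**Proof of Proposition 3.** Take $M$, $J$ and $(a_r)$ from Lemma 2. We first assume that $M$ divides $n$.

*Step 1: Construction.* Assign phases $\pi_1,\dots,\pi_n\in\mathbb Z/M\mathbb Z$ uniformly at random, subject to each phase occurring $n/M$ times. Put

$$\alpha_t=(a_{\pi_i+t})_{i\le n},\qquad\alpha=\alpha_0,\qquad\Delta=\alpha_1-\alpha_0.$$

Let $B=\{i:\pi_i\in J\}$, let $G$ be its complement, and put $n'=|G|\ge(1-\eta)n$ and $u=\mathbf 1_G/n'-\mathbf 1/n$. The vectors $\alpha,\Delta,u$ are orthogonal to $\mathbf 1$, and their inner products are nonrandom. Lemma 2 and $|\alpha_0|=|\alpha_1|$ give

$$|\alpha|^2\le2n,\qquad|\Delta|^2\le5\eta n,\qquad\langle\alpha,\Delta\rangle=-|\Delta|^2/2,$$

$$\langle u,\Delta\rangle=-\eta,\qquad|\langle u,\alpha\rangle|\le2\eta,\qquad|u|^2=1/n'-1/n.$$

Define

$$b=\frac1{8\sqrt{n(n+d)}},\qquad s_\omega=b\eta-\frac{b^2|\Delta|^2}2,\qquad w=b^2|\alpha|^2+\frac1{8n}-b^2(n-1)+s_\omega,$$

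$$s_\nu=w-b\langle u,\alpha\rangle,\qquad s_\xi=\frac1n-2w+3b\langle u,\alpha\rangle.$$

Since $b\le1/(8n)$,

$$0<s_\omega\le b\eta,\qquad\tfrac7{64}\le nw\le\tfrac{11}{64},\qquad0.08\le ns_\nu\le0.2,\qquad0.58\le ns_\xi\le1.$$

Let $Z$ be $\Pi$ times a standard normal $n\times d$ matrix. Let $\nu$, $\xi$ and $\omega_t$, $t\in\mathbb Z/M\mathbb Z$, be centered normal vectors with covariances $s_\nu I$, $s_\xi I$ and $s_\omega I$. These variables, the phases and the auxiliary variable of $\Gamma$ are all independent.

The event $\mathcal E=\{\|Z\|_{\rm op}\le2\sqrt{n+d}\}$ has probability at least $1-2e^{-(n+d)/8}$, and on it $2b^2Z^tZ\preceq I/(8n)$. Given all the other variables, draw

$$v\sim\mathcal N\big(0,\ I/(8n)-b^2Z^tZ\big)$$

on $\mathcal E$, and put $v=0$ off $\mathcal E$. Set

$$X_i=Z_i+2\nu+\xi,\qquad\mu_t=\nu+bZ^t\alpha_t+v+\omega_t.$$

The law of $(X,\mu_t,\mu_{t+1})$ does not depend on $t$, and some step of the cycle must satisfy $\Gamma(\mu_{t+1};X)\le\Gamma(\mu_t;X)$. Therefore

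$$P\big(\Gamma(\mu_1;X)\le\Gamma(\mu_0;X)\big)\ge1/M.\tag{A1}$$

*Step 2: Inner products.* Let $\bar X_G$ be the mean of the observations in $G$, and write

$$D=\mu_1-\mu_0=bZ^t\Delta+\omega_1-\omega_0,$$

$$g=\sqrt{n'}(\bar X_G-\mu_0)=\sqrt{n'}\big(Z^t(u-b\alpha)+\nu+\xi-v-\omega_0\big).$$

Compute the expected inner products divided by $d$, replacing $E|v|^2/d$ by $1/(8n)-b^2(n-1)$. The definitions in Step 1 give the following values $\Lambda$:

$$\Lambda_{gg}=1,\qquad\Lambda_{g\mu_0}=\Lambda_{gD}=0,\qquad\Lambda_{DD}=2b\eta,\qquad\Lambda_{\mu_0D}=-b\eta,\qquad\Lambda_{\mu_0\mu_0}=w+s_\nu.$$

For $y,z\in\{g,\mu_0,D\}$ we have, on $\mathcal E$ and uniformly in $n$ and $d$,

$$\langle y,z\rangle=d\Lambda_{yz}+O_P\big(\sqrt{d\Lambda_{yy}\Lambda_{zz}}\big).\tag{A2}$$

Indeed, the terms without $v$ are sums over $d$ independent, jointly normal coordinates. The terms linear in $v$ are conditionally centered, and the covariance of $v$ is at most $I/(8n)$. Finally, $|v|^2$ has conditional variance at most $2d/(8n)^2$ and conditional mean $d/(8n)-b^2\|Z\|_F^2$, where $\|Z\|_F^2\sim\chi^2_{(n-1)d}$. Chebyshev's inequality gives (A2).

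Let $g_\parallel$ and $g_\perp$ be the components of $g$ in the plane spanned by $\mu_0,D$ and orthogonal to it. The angle between $\mu_0$ and $D$ stays away from $0$ and $\pi$, because $\Lambda_{\mu_0D}^2\le0.04\,\Lambda_{DD}\Lambda_{\mu_0\mu_0}$. Also $d\Lambda_{DD}=\eta\kappa/(4\sqrt{1+\kappa})$ and $d\Lambda_{\mu_0\mu_0}\le0.38\kappa$. Let $\mathcal G$ be the event

$$|\mu_0|,|\mu_1|\le0.7\sqrt\kappa,\qquad|D|^2\ge\frac{\eta\kappa}{5\sqrt{1+\kappa}},\qquad|g_\parallel|\le R,\qquad\big||g_\perp|^2-d\big|\le R\sqrt d.$$

By (A2), for a suitable $R=R(\eta)$ and large $n,d$, we have $P(\mathcal G\cap\mathcal E)\ge1-1/(2M)$.

Let $\mathcal F$ be the event that $X_G$ can be completed on $B$ to a sample $x$ with $\Gamma(\mu_1;x)\le\Gamma(\mu_0;x)$. By (A1), we can fix $B$ and its phases so that, conditionally on them,

$$P(\mathcal F\cap\mathcal G\cap\mathcal E)\ge1/(2M).\tag{A3}$$

We keep this conditioning. The events $\mathcal F$ and $\mathcal G$ then depend only on $(X_G,\mu_0,\mu_1)$ and the auxiliary variable.

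*Step 3: Replacing the weights by normal variables.* Decompose $\mathbf 1^\perp=H\oplus K$ orthogonally, where $H$ consists of the vectors supported on $G$ and $K$ of those constant on $G$. Let $P_H,P_K$ be the projections. The vectors $u$, $\Delta$ and $P_K\alpha$ belong to $K$ and are now fixed.

On $\mathcal E$, represent $v=bZ^tP_Hh+v'$, where $h\sim\mathcal N(0,I_n)$ is independent of all the other variables and

$$v'\mid Z\sim\mathcal N\big(0,\ I/(8n)-b^2Z^tZ-b^2Z^tP_HZ\big).$$

Let $y$ be the restriction of $\alpha+h$ to $G$, extended by zero. Then

$$\mu_0=\nu+bZ^tP_K\alpha+v''+\omega_0,\qquad v''=bZ^tP_Hy+v',$$

so the remaining phases enter $(X_G,\mu_0,\mu_1)$ only through $y$.

The law of $\alpha_G$ is $\rho^{\otimes G}$ conditioned on having empirical law exactly $\rho$, where $\rho$ is the law of $a_r$ in Lemma 2(iii). This is the most probable of at most $(n+1)^M$ empirical laws. Hence the law of $\alpha_G$ is at most $(n+1)^M\rho^{\otimes G}$.

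Let $P^*$ be the law obtained by drawing $y\sim\mathcal N(0,2I_G)$ instead. By (A3), Lemma 2(iii) and Cauchy–Schwarz,

$$P^*(\mathcal F\cap\mathcal G\cap\mathcal E)\ge\frac{e^{-C\eta^2n}}{4M^2(n+1)^{2M}}.\tag{A4}$$

Under $P^*$, the terms containing $P_H$ cancel in the covariance of $v''$. On $\mathcal E$ we get

$$v''\mid Z\sim\mathcal N\big(0,\ I/(8n)-b^2Z^tP_KZ\big).\tag{A5}$$

Redefine $P^*$ off $\mathcal E$ by using (A5) whenever its covariance is positive semidefinite, and $v''=0$ otherwise. This does not affect (A4), and the conditional law of $v''$ now depends only on $P_KZ$.

*Step 4: Comparison with a clean sample.* Under $P^*$, the matrix $P_HZ$ is independent of $(g,\mu_0,D)$. Its rows in $G$ are $X_i-\bar X_G$, and they have exactly the law of a centered standard normal sample. Consequently, the conditional density of $X_G$ given $(\mu_0,D)$, relative to $\mathcal N(\mu_0,I)^{\otimes G}$, equals that of $g$ relative to $\mathcal N(0,I)$.

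The law of $(g,\mu_0,D)$ is invariant under simultaneous orthogonal transformations. So this relative density is the ratio of the two densities of $(g_\parallel,|g_\perp|^2)$.

To bound the numerator, condition on everything except $\xi$, which does not enter $\mu_0$ or $D$. Then $g$ is normal with covariance $n's_\xi I$, where $n's_\xi\ge1/2$. Thus $g_\parallel$ has a bounded density. Independently of it, $|g_\perp|^2$ is $n's_\xi\chi^2_{d-3}$ plus an independent variable. The numerator is therefore at most $C/\sqrt d$.

By Stirling's formula, the denominator is at least $c(R)/\sqrt d$ on $\mathcal G$ when $d$ is large. It follows that

$$P^*(\mathcal F\cap\mathcal G)\le C(R)\sup\mathrm{err}_\eta(\mu,\mu'),$$

where the supremum is over pairs satisfying the first two conditions of $\mathcal G$. With (A4), this proves (3) for large $n$, even with $\mathrm{err}_\eta$ and radius $0.7\sqrt\kappa$.

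If $M$ does not divide $n$, overwrite the fewer than $M$ surplus observations by zero and apply the result to the others. For large $n$, the budget $2\eta n$ and the radius $\sqrt\kappa$ absorb this change. ∎

**Proof of Theorem 1.** *Lower bound.* The proof of Proposition 1 gives the term $c\varepsilon$. If $\kappa\le\varepsilon$, this suffices. Otherwise $d\ge\varepsilon n$ is large, and we apply Proposition 3 with $\eta$ a small multiple of $\varepsilon$, followed by Lemma 1.

*Repair.* There are at most $e^{4\varepsilon nL}$ sets $T$ with $|T|\le2\varepsilon n$. The normal bounds above, with $t=4\sqrt{\varepsilon nL}$ for (5) and $t=\sqrt n$ for (6), show that $x^\circ$ is regular with high probability. Regularity is an open condition, so $\tilde x$ then exists for every admissible contamination. It agrees with $x^\circ$ on a set $S$ whose complement $T$ has at most $2\varepsilon n$ elements.

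Let $m^\circ$ be the clean mean, $m_S$ the common mean on $S$, and $\tilde Z,Z^\circ$ the two centered matrices. Then

$$m-m_S=\tilde Z^t\mathbf 1_T/|S|,\qquad m^\circ-m_S=(Z^\circ)^t\mathbf 1_T/|S|.\tag{A6}$$

Write $\mu'=\mu+\delta u$ with $|u|=1$, and put $\zeta_j=x_j^\circ-\mu$ and $N_j=\langle u,\zeta_j\rangle$. Let $\|y\|_n=|y|/\sqrt n$. With high probability, $|\bar N|\le\varepsilon$ and $\|N\|_n\le2$.

*The case $d<n$.* By (5) and (A6),

$$\Gamma(\mu')-\Gamma(\mu)=\delta^2-2\delta\langle u,m-\mu\rangle\ge\delta^2-C\delta\big(\sqrt{\varepsilon\kappa}+\varepsilon\sqrt L\big),$$

which gives the upper bound.

*The case $d\ge n$.* Put $s=A\sqrt\kappa$, $\psi=\arctan$ and $\ell_j(\mu)=|\tilde x_j-\mu|^2-|\tilde x_j-m|^2$. Let

$$p_j=2\langle\bar\zeta^\perp,\zeta_j^\perp-\bar\zeta^\perp\rangle,$$

where $\perp$ denotes the component orthogonal to $u$. With high probability,

$$\|p\|_n\le C\sqrt\kappa,\qquad\sup_{|\tau|\le1}\Big|\frac1n\sum_j\psi'(p_j/s-\tau)N_j\Big|\le\sqrt\varepsilon.\tag{A7}$$

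For the first bound, given a regular $Z^\circ$, the vector $p$ is centered normal with covariance at most $40\kappa I$. For the second, $N$ is independent of $p$, so the normal tail bound applies on a finite grid of values of $\tau$. The bound $|\psi''|\le1$ extends it to the interval.

For $j\in S$, the value $\ell_j(\mu)$ is a constant plus $2\langle m-\mu,\zeta_j\rangle$. Decompose

$$m-\mu=\bar\zeta+(m-m_S)-(m^\circ-m_S).$$

The vector $\Pi\mathbf 1_T$ is constant on $S$. By (6) and (A6), each of the last two terms therefore contributes a constant plus a vector of $\|\cdot\|_n$-norm at most $C\sqrt{\varepsilon\kappa}$. The first term contributes a constant plus $p_j+2\bar NN_j$. Hence $t_j=(\ell_j(\mu)-\Gamma(\mu))/s$ satisfies

$$t_j=(p_j+r_j)/s-\tau\quad(j\in S),\qquad\|r\|_n\le C\sqrt{\varepsilon\kappa},$$

for some number $\tau$. Equation (7) gives $|\psi(\tau)|\le C/A+2\pi\varepsilon$, so $|\tau|\le1/10$ for large $A$ and small $\varepsilon_0$. Using $\psi'(t)\ge1-|t|$, (A7) and Cauchy–Schwarz, we obtain

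$$\frac1n\sum_{j\in S}\psi'(t_j)\ge\frac34,\qquad\Big|\frac1n\sum_{j\in S}\psi'(t_j)N_j\Big|\le C\sqrt\varepsilon.\tag{A8}$$

By monotonicity, $\Gamma(\mu')>\Gamma(\mu)$ if

$$\Phi:=\frac1n\sum_j\Big[\psi\Big(\frac{\ell_j(\mu')-\Gamma(\mu)}s\Big)-\psi(t_j)\Big]>0.$$

The indices in $T$ contribute at least $-2\pi\varepsilon$. On $S$ we have $\ell_j(\mu')-\ell_j(\mu)=\delta^2-2\delta N_j$.

Put $\delta_0=\min(\delta,\sqrt s/2)$. Then $\delta^2-2\delta N_j\ge\delta_0^2-2\delta_0N_j$, except possibly when $\delta>\delta_0$ and $N_j>\sqrt s/2$. These exceptions form a fraction at most $16/s$, so they cost at most $C\delta_0^2/s^2$. Now use $\psi(t+h)-\psi(t)\ge\psi'(t)h-h^2/2$, (A8) and $\delta_0^2\le s/4$:

$$s\Phi\ge\delta_0^2\Big(\frac12-\frac Cs\Big)-C\sqrt\varepsilon\,\delta_0-2\pi\varepsilon s.$$

For large $A$, this is positive once $\delta_0^2\ge C\varepsilon s$. For small $\varepsilon_0$, that condition follows from $\delta^2\ge CA\varepsilon\sqrt\kappa$. ∎

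**Proof of Theorem 2.** *Lower bound.* As before, we may assume $\kappa>\varepsilon$. Put $d'=\min(d,\lfloor n/2\rfloor)$. We generate regression data from an i.i.d. sequence $V_1,V_2,\ldots$ with law $\mathcal N(\mu,I_{d'})$, where $|\mu|\le1/2$.

Draw independent $Y_i\sim\mathcal N(0,1)$, $i\le n$. Divide the sequence into consecutive blocks of sizes $k_i=\lceil Y_i^2\rceil$, with means $\bar V_i$. With independent standard normal vectors $\xi_i$, set

$$X_i=Y_i\bar V_i+\sqrt{1-Y_i^2/k_i}\;\xi_i.$$

Append $d-d'$ independent standard normal coordinates to $X_i$, and zeros to $\mu$. The pairs $(X_i,Y_i)$ are i.i.d. with $X\mid Y\sim\mathcal N(\mu Y,I)$. They follow the regression model with

$$\Sigma=I+\mu\mu^t,\qquad\beta(\mu)=\frac\mu{1+|\mu|^2},\qquad\sigma^2(\mu)=\frac1{1+|\mu|^2}.$$

On $|\mu|\le1/2$ these parameters are admissible, and the Jacobian of $\beta(\cdot)$ is symmetric with eigenvalues at least $0.48$. Hence $|\beta(\mu)-\beta(\mu')|\ge0.48|\mu-\mu'|$.

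Except with probability at most $P(\chi_n^2>2n)\le e^{-n/8}$, only $V_1,\dots,V_{3n}$ are used. A regression criterion thus induces a criterion with an auxiliary variable for $3n$ normal observations. We set it to zero on the exceptional event and for $|\mu|>1/2$. Changing one $V_j$ changes at most one regression observation.

Apply Proposition 3 with the ratio $d'/(3n)$, which lies between $\min(\kappa,1)/7$ and $1/6$. Both resulting means have norm below $1/2$. We obtain regression candidates at distance at least $c\sqrt{\eta\min(\kappa,1)}$ with

$$\mathrm{err}_{6\eta}\ge e^{-3C\eta^2n}-e^{-n/8}.$$

Take $\eta$ to be a small multiple of $\varepsilon$ and apply Lemma 1.

*Upper bound.* Proposition 2(b) with $\gamma=1$ gives $C\sqrt\varepsilon$. It remains to prove the second bound when $\kappa\le1/16$.

Let $\mathbf X$ be the design matrix and $r$ the least squares residual vector. Call a sample regular if, for every $T$ with $|T|\le2\varepsilon n$ and complement $S$,

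$$\mathbf X_S^t\mathbf X_S\succ\frac n4I,\qquad|\mathbf X_T^tr_T|<Cn\big(\sqrt{\varepsilon\kappa L}+\varepsilon L\big).$$

For a clean sample, $r_T$ is centered normal given $\mathbf X$, with covariance at most $I$. The normal bounds with $t=4\sqrt{\varepsilon nL}$ and a union bound give, with high probability, the first condition together with

$$|r_T|\le C\sqrt{\varepsilon nL},\qquad\|\mathbf X_T\|_{\rm op}\le C\big(\sqrt d+\sqrt{\varepsilon nL}\big).$$

So the clean sample is regular with high probability.

Repair the observed sample as in Section 3.2, let $\tilde\beta$ be its least squares estimate, and put $\Gamma(\theta)=|\beta-\tilde\beta|^2$. For any regular sample, the full estimate differs from the estimate on $S$ by $(\mathbf X_S^t\mathbf X_S)^{-1}\mathbf X_T^tr_T$. Applying this to the repaired and clean samples shows that $\tilde\beta$ is within $C(\sqrt{\varepsilon\kappa L}+\varepsilon L)$ of the clean estimate. The error of the clean estimate in the fixed direction of $\beta'-\beta$ is at most $\varepsilon$ with high probability. Therefore

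$$\Gamma(\theta')-\Gamma(\theta)\ge\delta^2-C\delta\big(\sqrt{\varepsilon\kappa L}+\varepsilon L\big),\qquad\delta=|\beta-\beta'|,$$

which completes the proof. ∎
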